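\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\W}[1]{\mathbf{W}^{(#1)}}
\newcommand{\bias}[1]{\mathbf{b}^{(#1)}}
\newcommand{\D}[1]{\mathbf{D}^{(#1)}}
\newcommand{\A}[1]{\mathbf{A}^{(#1)}}
\newcommand{\Sp}[1]{\mathbf{S}^{(#1)}}
\newcommand{\lb}{\underline{\mathbf{b}}}
\newcommand{\lf}{\underline{f}}
\newcommand{\z}[1]{z^{(#1)}}
\newcommand{\hz}[1]{\hat z^{(#1)}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\beT}[1]{\bm{\beta}^{(#1)\top}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\va}{\bm{a}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\vq}{\mathbf{q}}

\title{Beta-CROWN by Backpropagation: A Short Proof of the\\ Bound with Per-neuron Split Constraints}
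\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many neural network verifiers based on branch and bound rely on the $\beta$-CROWN theorem of Wang et al., an explicit linear lower bound for a ReLU network under per-neuron split constraints. Existing proofs either carry an inequality backward through the layers or dualize a convex relaxation, and the shorter ones stop before reaching the explicit coefficients. In this work, we prove the full theorem by comparing two values of one affine function. We replace every ReLU by a line with a fixed slope and a free intercept. The $\beta$-CROWN coefficients are then the forward pass of this linear network, the $\beta$-CROWN recursion is its backward pass, and one choice of intercepts reproduces the ReLU network exactly. All that remains is one sign check per neuron. The same comparison gives an exact formula for the slack in the bound and an explicit dual solution of the linear programming relaxation.
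\end{abstract}

\section{Introduction}

Neural network verification asks for a proof that a network behaves as specified on a whole set of inputs. In its standard form, the task is to bound a scalar output from below. Branch and bound (BaB)~\cite{bunel2018} divides this task into subproblems by fixing the signs of selected ReLU inputs, so it needs a cheap lower bound that takes these \emph{split constraints} into account.

Wang et al.~\cite{wang2021} obtained such a bound by adding a multiplier for each split to CROWN~\cite{zhang2018}. Their main theorem~\cite[Theorem~3.1]{wang2021} bounds the network from below by
\[
(\va+\mP\be)^\top x+\vq^\top\be+c ,
\]
with closed formulas for $\va$, $\mP$, $\vq$ and $c$. Its proof is a backward induction on constrained optimization problems. Each step relaxes a layer, exchanges a minimum with a maximum, and re-establishes four families of coefficient formulas. Later derivations~\cite{ferrari2022,depalma2022} are shorter, but they end at a recursive description of the bound.

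We show that this bookkeeping can be dropped. At a given input, a ReLU network \emph{equals} a linear network with any slopes we like, provided that the intercepts are chosen to match. Once the slopes are fixed, the output plus the split penalties is an affine function $\Phi$ of the intercepts. The bound is the value of $\Phi$ at a second choice of intercepts, and each intercept has been moved in a direction in which $\Phi$ does not increase. This proves the theorem with its original coefficients, using no lemma from earlier work.

Linear networks with perturbed intercepts have been used before to explain and compute verification bounds~\cite{singh2018,zhu2020,henriksen2020}. Our contribution is to apply this view to the penalized objective, where it accounts for all the formulas of the $\beta$-CROWN theorem at once.

\section{Background}

\subsection{The verification problem under neuron split constraints}

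An $L$-layer ReLU network with weights $\W{i}\in\R^{d_i\times d_{i-1}}$, biases $\bias{i}\in\R^{d_i}$ and $d_L=1$ computes $f(x)=\z{L}$ by
\begin{equation}
\hz{0}=x,\qquad \z{i}=\W{i}\hz{i-1}+\bias{i}\quad(1\le i\le L),
\label{eq:affine}
\end{equation}
together with $\hz{i}=\ReLU(\z{i})$ for $1\le i\le L-1$. The input ranges over an arbitrary set $\gC\subseteq\R^{d_0}$.

The split constraints $z\in\gZ$ require $\z{i}_j\ge0$ for some hidden neurons (positive splits) and $\z{i}_j<0$ for some others (negative splits). The diagonal matrix $\Sp{i}$ has entry $-1$ at a positive split, $+1$ at a negative split, and $0$ elsewhere. We call $x\in\gC$ \emph{feasible} if its pre-activations satisfy the split constraints, in which case $\Sp{i}\z{i}\le0$. Minima and maxima are read as infima and suprema when they are not attained.

We are given bounds $l^{(i)}_j\le\z{i}_j\le u^{(i)}_j$, which need to hold only at feasible inputs. A hidden neuron is \emph{active} if $l^{(i)}_j\ge0$ or it is split positively, and \emph{inactive} if $u^{(i)}_j\le0$ or it is split negatively. If both apply, either label may be used. Every other neuron is \emph{unstable} and has $l^{(i)}_j<0<u^{(i)}_j$.

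\subsection{The $\beta$-CROWN coefficients}
\label{sec:coefficients}

We recall the definitions from~\cite[Appendix~A.1]{wang2021}. The parameters are a slope $\al^{(i)}_j\in[0,1]$ for each unstable neuron and vectors $\be^{(i)}\in\R^{d_i}$, $1\le i\le L-1$, which are stacked into $\be\ge0$. Row vectors $\A{i}$, diagonal matrices $\D{i}$ and vectors $\lb^{(i)}$ are computed from the last hidden layer to the first:
\begin{equation}
\A{L-1}=\W{L},\qquad \A{i-1}=\big(\A{i}\D{i}+\beT{i}\Sp{i}\big)\W{i},
\label{eq:A}
\end{equation}
\begin{equation}
\big(\D{i}_{j,j},\ \lb^{(i)}_j\big)=
\begin{cases}
(1,\ 0) & \text{if active},\\
(0,\ 0) & \text{if inactive},\\
(\al^{(i)}_j,\ 0) & \text{if unstable and }\A{i}_j\ge0,\\[2pt]
\big(\frac{u}{u-l},\ -\frac{ul}{u-l}\big) & \text{if unstable and }\A{i}_j<0,
\end{cases}
\label{eq:D}
\end{equation}
where $l=l^{(i)}_j$ and $u=u^{(i)}_j$. With $\Om(k,k)=\mathbf I$ and $\Om(i+1,k)=\W{i+1}\D{i}\Om(i,k)$, put
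\begin{equation}
\mathbf M_i=\Om(i,1)\W{1},\qquad
\mathbf m_i=\sum_{k=1}^{i}\Om(i,k)\bias{k}+\sum_{k=2}^{i}\Om(i,k)\W{k}\lb^{(k-1)}.
\label{eq:M}
\end{equation}
The four coefficients are
\begin{equation}
\va=\mathbf M_L^\top,\qquad c=\mathbf m_L,\qquad
\mP^\top=\begin{bmatrix}\Sp{1}\mathbf M_1\\ \vdots\\ \Sp{L-1}\mathbf M_{L-1}\end{bmatrix},\qquad
\vq=\begin{bmatrix}\Sp{1}\mathbf m_1\\ \vdots\\ \Sp{L-1}\mathbf m_{L-1}\end{bmatrix}.
\label{eq:coef}
\end{equation}
They depend on $\al$, and also on $\be$ through the signs in Eq.~\ref{eq:D}. They must therefore be recomputed for each $\be$ (see Appendix~\ref{app:frozen}). They do not depend on $x$.

\section{$\beta$-CROWN from a Linear Network}

We begin with the idea, followed by the main theorem and its complete proof. We then read off the slack in the bound and a dual solution from the same argument.

\subsection{The main theorem: fixed slopes and free intercepts}

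Consider one neuron and any slope $D$. We can always write $\ReLU(z)=Dz+\tau$, simply by defining $\tau$ as the difference. The nonlinearity now sits in the intercept $\tau$. If an objective depends on this intercept linearly, with coefficient $A$, we obtain a lower bound by decreasing $\tau$ when $A\ge0$ and increasing it when $A<0$. In a network with fixed slopes, the coefficient of one intercept does not depend on the others, so we can move all of them at the same time.

\begin{theorem}[$\beta$-CROWN bound~\cite{wang2021}]
\label{thm:main}
For all $0\le\al\le1$, all $\be\ge0$ and every feasible $x$,
\[
f(x)\ \ge\ \lf(x):=(\va+\mP\be)^\top x+\vq^\top\be+c .
\]
Consequently,
\[
\min_{x\in\gC,\,z\in\gZ}f(x)\ \ge\ \max_{\be\ge0}\ \min_{x\in\gC}\ (\va+\mP\be)^\top x+\vq^\top\be+c .
\]
\end{theorem}

\begin{proof}
Fix $\al$, $\be$ and a feasible $x$. This fixes every $\A{i}$, $\D{i}$ and $\lb^{(i)}$. For free intercepts $t=(t^{(1)},\dots,t^{(L-1)})$, define the linear network
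\begin{equation}
y^{(1)}=\W{1}x+\bias{1},\qquad
y^{(i+1)}=\W{i+1}\big(\D{i}y^{(i)}+t^{(i)}\big)+\bias{i+1},
\label{eq:linear}
\end{equation}
and the affine function
\[
\Phi(t)=y^{(L)}+\sum_{i=1}^{L-1}\beT{i}\Sp{i}y^{(i)} .
\]

\emph{Two values of $\Phi$.} At $t=\lb$, multiplying out Eq.~\ref{eq:linear} gives $y^{(i)}=\mathbf M_ix+\mathbf m_i$, so $\Phi(\lb)=\lf(x)$. At the intercepts $\tau^{(i)}:=\hz{i}-\D{i}\z{i}$ we get $y^{(i)}=\z{i}$. Since $\be\ge0$ and $\Sp{i}\z{i}\le0$, this gives $\Phi(\tau)\le f(x)$.

\emph{The gradient of $\Phi$.} Clearly $\partial\Phi/\partial t^{(L-1)}=\W{L}$. For $1<i<L$, adding $\delta$ to $t^{(i-1)}$ adds $\W{i}\delta$ to $y^{(i)}$, and affects the later layers exactly as adding $\D{i}\W{i}\delta$ to $t^{(i)}$ would. So the gradients obey the recursion in Eq.~\ref{eq:A}, and $\partial\Phi/\partial t^{(i)}=\A{i}$. As $\Phi$ is affine,
\begin{equation}
f(x)-\lf(x)\ \ge\ \Phi(\tau)-\Phi(\lb)\ =\ \sum_{i,j}\A{i}_j\big(\tau^{(i)}_j-\lb^{(i)}_j\big).
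\label{eq:key}
\end{equation}

\emph{Every term is nonnegative.} Drop the indices. An active or inactive neuron has $\tau=0=\underline b$. An unstable neuron has $0\le D\le1$ and $l\le z\le u$, so
\[
0\ \le\ \tau=\max\{-Dz,\ (1-D)z\}\ \le\ \max\{-Dl,\ (1-D)u\}.
\]
If $A\ge0$, then $\underline b=0\le\tau$. If $A<0$, then $-Dl=(1-D)u=\underline b$, so $\tau\le\underline b$.

Hence $f(x)\ge\lf(x)\ge\min_{\gC}\lf$. This holds for every feasible $x$ and every $\be\ge0$, which is the second claim.
\end{proof}

The proof explains the shape of the coefficients. The function $\va^\top x+c$ is the output of the linear network with intercepts $\lb$, and $\mP^\top x+\vq$ lists the signed inputs of its split neurons. When $\gC=\{x:\|x-x_0\|_p\le\epsilon\}$ and $1/p+1/p'=1$, H\"older's inequality evaluates the inner minimum as
\begin{equation}
g(\al,\be):=\min_{x\in\gC}\lf(x)=\lf(x_0)-\epsilon\|\va+\mP\be\|_{p'} ,
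\label{eq:g}
\end{equation}
which is the objective that $\beta$-CROWN optimizes.

\subsection{The exact slack and the dual problem}

Only two kinds of terms were discarded in the proof: the split penalties and the terms of Eq.~\ref{eq:key}. Keeping them turns the theorem into an identity.

\begin{corollary}[Exact slack]
\label{cor:slack}
For every feasible $x$,
\[
f(x)-\lf(x)=\sum_{(i,j)\ \mathrm{split}}\be^{(i)}_j\big|\z{i}_j\big|
+\sum_{(i,j)\ \mathrm{unstable}}\big|\A{i}_j\big|\cdot\big|\ReLU(\z{i}_j)-\D{i}_{j,j}\z{i}_j-\lb^{(i)}_j\big| .
\]
\end{corollary}

Now let $\gC$ be an $\ell_\infty$ ball. The linear programming (LP) relaxation~\cite{ehlers2017,wang2021} has variables $x,\hz{1},\dots,\hz{L-1}$, with each $\z{i}$ given by Eq.~\ref{eq:affine}. It minimizes $\z{L}$ subject to $x\in\gC$, $\Sp{i}\z{i}\le0$ and, neuron by neuron,
\begin{equation}
\hat z=z\ \text{(active)};\qquad \hat z=0\ \text{(inactive)};\qquad
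\hat z\ge0,\ \ \hat z\ge z,\ \ \hat z\le\tfrac{u}{u-l}(z-l)\ \text{(unstable)}.
\label{eq:lp}
\end{equation}
Let $p^*_{\mathrm{LP}}$ be its value. Each term of Eq.~\ref{eq:key} is a combination of these constraints, which recovers the dual reading of the bound in~\cite[Theorem~3.2]{wang2021}.

\begin{corollary}[Dual solution]
\label{cor:dual}
For all $0\le\al\le1$ and $\be\ge0$, the dual of this LP has a feasible solution of value $g(\al,\be)$ in which the split constraints have multipliers $\be$. In particular, $g(\al,\be)\le p^*_{\mathrm{LP}}$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:proofs}.

\section{Comparison to Existing Proofs}

Table~\ref{tab:compare} lists the closest derivations of the bound that we know. The last three earlier entries were written for other purposes, and two of them treat more general constraints~\cite{ferrari2022,zhang2022}. We compare them in the case of splits alone.

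\begin{table}[h]
\centering\small
\caption{Steps used in derivations of the $\beta$-CROWN bound.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
Derivation & Layerwise inequality & Duality step & Formulas for $\va,\mP,\vq,c$\\
\midrule
Primal proof~\cite[App.~A.1]{wang2021} & yes & one exchange per layer & four-part invariant\\
Dual proof~\cite[App.~A.2]{wang2021} & no & LP dual & further induction\\
MN-BaB~\cite[Sec.~3.1]{ferrari2022} & yes & one exchange & not derived\\
De Palma et al.~\cite[App.~E.2]{depalma2022} & no & Lagrangian dual & not derived\\
GCP-CROWN~\cite[Thm.~3.1]{zhang2022} & no & LP dual & not derived\\
\midrule
This work & no & only $\be^\top\mathbf Sz\le0$ & forward pass\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Primal proofs.} The simplest earlier self-contained argument we know is the back-substitution in MN-BaB~\cite{ferrari2022}. It maintains a lower bound with a running slope and offset, and updates both at each relaxation, split and affine layer. The multipliers become mixed into these two quantities. To reach Theorem~\ref{thm:main}, one must still solve the slope recursion, substitute the solution into the offset, and reorder the resulting double sums to separate $\vq$ from $c$. Our proof has no running bound and never solves Eq.~\ref{eq:A}. The multipliers stay outside the linear network, so the four coefficients are separate from the start.

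\paragraph{Dual proofs.} These introduce multipliers for the layer equations and the ReLU relaxations, and then eliminate them. We introduce no multiplier other than the $\be$ in the statement.

\paragraph{What remains.} We go through the layers only to evaluate and differentiate Eq.~\ref{eq:linear}, and those computations are equalities valid for any slopes. The only inequalities are the split constraints and the range of the scalar $\tau$, which is the usual pair of bounding lines for a ReLU.

\section{Related Work}

The bounding lines in Eq.~\ref{eq:D} come from the triangle relaxation of Ehlers~\cite{ehlers2017}, as used by Wong and Kolter~\cite{wong2018} and in CROWN~\cite{zhang2018}. Salman et al.~\cite{salman2019} related the primal and dual derivations, and Xu et al.~\cite{xu2021} optimized the slopes $\al$. Theorem~\ref{thm:main}, the recursion in Eq.~\ref{eq:A} and the coefficients in Eq.~\ref{eq:coef} are due to Wang et al.~\cite{wang2021}.

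Writing a ReLU as a linear function plus a bounded error underlies the zonotope domain of Singh et al.~\cite{singh2018} and the error-based symbolic propagation of Henriksen and Lomuscio~\cite{henriksen2020}. The work closest in spirit to ours is by Zhu et al.~\cite{zhu2020}. They describe the Fast-Lin bound as a linear network with adversarial perturbations at intermediate layers, and give a sufficient condition for Fast-Lin and CROWN to be tight. Their setting has no split constraints or multipliers. Corollary~\ref{cor:slack} can be seen as a quantitative counterpart of their condition that includes splits. Products of a backward coefficient and a relaxation error, like those in the corollary, have also been used as branching scores~\cite{li2026}.

The link between Lagrange multipliers and backpropagation is classical~\cite{lecun1988}, and Wong and Kolter~\cite{wong2018} noted that their dual recursion resembles a backward pass. We use the exact form of this link for $\Phi$ in place of deriving the recursion from a dual problem.

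\section{Conclusion}

We proved the $\beta$-CROWN theorem from three facts about one linear network: (1) its forward pass gives the bound for one choice of intercepts and the true activations for another; (2) its backward pass is the $\beta$-CROWN recursion; (3) the two choices of intercepts are ordered, coordinate by coordinate, according to the sign of the gradient.

\paragraph{Limitations.} The bound and the algorithm are unchanged. We do not address the optimization of $\al$ and $\be$ or the completeness of BaB. Nor do we claim that the best parameters attain $p^*_{\mathrm{LP}}$. That is a separate statement~\cite[Corollary~3.2.1]{wang2021}, and Appendix~\ref{app:gap} shows that it needs more than validity of the intermediate bounds.

\appendix

\section{Proofs for the Corollaries}
\label{app:proofs}

Nothing in the appendices is needed for Theorem~\ref{thm:main}. In its proof, the fact that $y^{(i)}=\z{i}$ at $t=\tau$ uses only Eq.~\ref{eq:affine}. The value $\Phi(\lb)$ and the gradient were computed without any assumption on $x$. Hence, for \emph{arbitrary} vectors $x,\hz{1},\dots,\hz{L-1}$, with $\z{i}$ given by Eq.~\ref{eq:affine}, the equality in Eq.~\ref{eq:key} reads
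\begin{equation}
\z{L}-\lf(x)=\sum_{i=1}^{L-1}\beT{i}\big(-\Sp{i}\z{i}\big)
+\sum_{i,j}\A{i}_j\big(\hz{i}_j-\D{i}_{j,j}\z{i}_j-\lb^{(i)}_j\big).
\label{eq:identity}
\end{equation}

\subsection{Proof for the exact slack}

\begin{proof}[Proof of Corollary~\ref{cor:slack}]
Evaluate Eq.~\ref{eq:identity} at the true activations of a feasible $x$. Only split neurons contribute to the first sum, and only unstable neurons to the second. Every term was shown to be nonnegative, so it equals its absolute value.
\end{proof}

\subsection{Proof for the dual solution}

\begin{proof}[Proof of Corollary~\ref{cor:dual}]
A dual feasible solution of value $g$ is a way of writing $\z{L}-g$, identically in the variables, as a linear combination of the constraint slacks with nonnegative weights on the inequalities. We read one off from Eq.~\ref{eq:identity}.

The first sum gives the split constraints the weights $\be$. In the second sum, the term of an active or inactive neuron is a multiple of its equality constraint. Write $[r]_\pm=\max\{\pm r,0\}$. By Eq.~\ref{eq:D}, the term of an unstable neuron is
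\[
(1-\alpha)[A]_+\,\hat z\;+\;\alpha[A]_+\,(\hat z-z)\;+\;[A]_-\Big(\tfrac{u}{u-l}(z-l)-\hat z\Big),
\]
a nonnegative combination of its three slacks in Eq.~\ref{eq:lp}. Finally, with $v=\va+\mP\be$, Eq.~\ref{eq:g} gives
\[
\lf(x)-g(\al,\be)=\sum_{k=1}^{d_0}\Big([v_k]_+\,(x_k-x_{0,k}+\epsilon)+[v_k]_-\,(x_{0,k}+\epsilon-x_k)\Big),
\]
a nonnegative combination of the input slacks. Adding this to Eq.~\ref{eq:identity} completes the proof.
\end{proof}

\section{Two Examples on the Scope of the Theorem}

\subsection{The coefficients depend on the multipliers}
\label{app:frozen}

Let $\gC=[-1,1]$, $\z{1}=x$, $\z{2}=\hz{1}-\frac12$ and $f=\hz{2}$. Use the bounds $\pm1$ and $\pm\frac12$ in the two hidden layers, take $\alpha=0$, and impose the split $\z{2}\ge0$ with multiplier $\beta$. The constrained minimum of $f$ is $0$.

Here $\A{1}=1-\beta$. We get $\lf(x)=(\beta-1)/2$ for $\beta\le1$ and $\lf(x)=(1-\beta)x/2$ for $\beta>1$. Thus $g=-|\beta-1|/2$, which is exact at $\beta=1$. Keeping the coefficients computed at $\beta=0$ would instead give the false bound $(\beta-1)/2>0$ for $\beta>1$. So the short statement of~\cite[Theorem~3.1]{wang2021} has to be read with the dependence on $\be$ given in its appendix, as we did in Section~\ref{sec:coefficients}.

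\subsection{The LP value need not be attained}
\label{app:gap}

Let $\gC=[-1,1]$, $\z{1}=(x,x)^\top$, $\z{2}=\hz{1}_1-\hz{1}_2$ and $f=-\hz{2}$, with no splits. Use the bounds $\pm1$ in the first layer. Since $\z{2}=0$ for every input, the bounds $\pm\frac14$ are valid in the second.

The LP constraints $\z{2}\le\hz{2}\le\frac12\z{2}+\frac18$ force $\hz{2}\le\frac14$, so $p^*_{\mathrm{LP}}\ge-\frac14$. On the other hand, $\A{2}=-1$ gives $\D{2}=\frac12$ and $\lb^{(2)}=\frac18$. Then $\A{1}=(-\frac12,\frac12)$ and $\lb^{(1)}=(\frac12,0)^\top$. For all $\al$ and $\be$,
\[
g(\al,\be)\ \le\ \lf(0)=-\Big(\tfrac12\cdot\tfrac12+\tfrac18\Big)=-\tfrac38\ <\ p^*_{\mathrm{LP}} .
\]
The triangle in the second layer enforces $\z{2}\le\frac14$, which does not follow from the relaxation of the first layer. A single bounding line does not enforce it.

\end{document}
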